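# The Exact Worst-Case Optimality Gap of ISAC-Enabled Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this paper, we determine the worst-case optimality gap of the final model in federated learning (FL) when devices acquire data by sensing and upload over links with outages. Jiang, Meng, Temiz and Masouros derived an approximate bound on this gap for $\mu$-strongly convex, $L$-smooth losses, with an error floor linear in $\kappa=L/\mu$. Under the same assumptions, we prove a bound that needs no approximation and holds for every learning-rate schedule bounded by $1/L$. For IID data with a common sensing signal-to-noise ratio (SNR), or with SNR-aware aggregation, the bound is attained with equality for every horizon, schedule, set of dataset sizes and set of upload probabilities. The true error floor grows as $\ln\kappa$. We also find the sharp asymptotic constant over all such schedules: after $T$ aggregations with noise power $V$, the best worst-case gap is $(1+o(1))c_\kappa V/(2\mu T)$, where $c_\kappa$ is explicit and increases from $1$ to $\pi^2/4$. The upper bound extends to non-IID data and to any number of local steps.

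**Index Terms**—Integrated sensing and communication, federated learning, last-iterate convergence, worst-case analysis.

## I. Introduction

Integrated sensing and communication (ISAC) lets an edge device use one radio both to observe its surroundings and to reach a server. Federated learning (FL) [1] turns these observations into a shared model while the raw data stay on the devices. Both tasks draw on one battery: sensing energy reduces gradient noise, and uplink energy reduces outages. The split is usually chosen by minimizing a convergence bound, so it matters whether that bound describes the actual loss.

Bounds that account for packet errors appear in [2]. Jiang, Meng, Temiz and Masouros [3] added the quality of the sensed data. For a learning rate $\eta\le1/(2L)$, their Theorem 1 states that

$$
\mathbb E[F(\mathbf w_T)-F^*]\le A^T\Delta+\frac{2L\eta^2(1-A^T)}{1-A}\Big(\frac{\sigma_0^2K}{\gamma^s_{\min}\sum_kD_kq_k}+\zeta^2\sum_k\bar\pi_k^2\Big),\tag{1}
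$$

where $A=1-2\mu\eta+2L\mu\eta^2$ and the other symbols are listed in Table I. The derivation treats one local step per round. It also approximates moments of the random aggregation weights and neglects the bias caused by unequal outages, which is studied in [4], [5]. Later work considers sensing schedules [6] and structured sensing noise with nonconvex losses [7]. The noise floor in [6], like that of (1) and the standard final-iterate bounds [8], [9], contains the factor $\kappa=L/\mu$.

Averaging the iterates avoids this factor [10], but changes the output of the algorithm. For the final iterate of stochastic gradient descent (SGD), the optimal orders are known for nonsmooth losses [11]–[13]. Liu and Zhou [14] also cover smooth losses, where their bounds trade $\kappa$ for a logarithm. These results hold up to constant or logarithmic factors. Exact values are known for noiseless gradient descent [15]–[17] and for the subgradient method on Lipschitz convex losses [18], and computer-aided upper bounds for SGD are given in [19]. To our knowledge, the exact worst case of the left side of (1) has not been determined, even for one device without outages.

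Our contributions are as follows.

- We prove a closed-form bound for every schedule with $\eta_t\le1/L$. For IID data and matched aggregation weights, we construct a federated instance that attains it (Theorem 1). For identical devices, its floor is smaller than that of (1) by a factor of order at least $K\kappa/(1+\ln\kappa)$.
- We extend the upper bound to any number of local steps, under the learning-rate condition of [3] (Theorem 2).
- We give an explicit schedule and prove that its leading constant is optimal (Theorem 3). A variant that reacts to outages yields a power allocation that separates across devices.

## II. System Model

We use the model of [3]. A server and $K$ devices minimize $F=\sum_k\rho_kF_k$, where $\rho$ is a probability vector. The minimum value is $F^*$.

**Table I: Notation**

| Symbol | Meaning |
|---|---|
| $D_k,\ \gamma_k^s,\ q_k$ | Dataset size, sensing SNR and upload success probability |
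| $\gamma^s_{\min}$ | Smallest sensing SNR |
| $T,\ E_L$ | Numbers of aggregations and of local steps per round |
| $\pi,\ \bar\pi,\ \Sigma$ | Aggregation weights, their mean and their covariance |
| $\Delta,\ \sigma_0^2,\ \zeta^2$ | Initial gap, noise constant and heterogeneity |
| $\kappa,\ \ell,\ r$ | $L/\mu$, $L-\mu$ and $\sqrt{1-\mu/L}$ |

### A. Sensing and Data Collection

Device $k$ senses for a time $T^s$ with power $p_k^s$ and combines $L_k^s$ snapshots into each sample. Hence $D_k\propto T^s/L_k^s$, and its average sensing SNR satisfies $\gamma_k^s\propto p_k^sL_k^s$.

### B. Local Training

Starting from the broadcast model $\mathbf w_t$, each device performs $E_L$ updates

$$
\mathbf w^k\leftarrow\mathbf w^k-\eta_t\big(\nabla F_k(\mathbf w^k)+\mathbf n_k\big),
$$

where $\mathbf n_k$ is the gradient error of that update. Learning rates are deterministic, except in Section IV-B.

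### C. Uploading and Aggregation

Each upload of device $k$ succeeds with probability $q_k\in(0,1]$, independently of the other uploads, the past and the local computations. A round with no successful upload leaves the model unchanged, so we let $t$ count only the nonempty rounds. If $S_t$ is the set of devices received, then

$$
\mathbf w_{t+1}=\sum_k\pi_k(S_t)\mathbf w^k,\qquad \pi_k(S)=\frac{\omega_k\mathbf 1\{k\in S\}}{\omega(S)},\qquad \omega(S)=\sum_{k\in S}\omega_k .
$$

The scores $\omega_k>0$ are arbitrary, and [3] uses $\omega_k=D_k$. We call the weights *matched* if $\omega_k\propto D_k\gamma_k^s$. The weights of [3] are matched when the sensing SNRs are equal.

### D. Problem Formulation

Fix the system parameters and the schedule. We seek

$$
\mathcal G_T=\sup\ \mathbb E[F(\mathbf w_T)-F^*],
$$

where the supremum is over all model dimensions, all losses and gradient errors satisfying the assumptions below, and all $\mathbf w_0$ with $F(\mathbf w_0)-F^*\le\Delta$. Thus $\mathcal G_T$ is the smallest valid bound under these assumptions.

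## III. Convergence Analysis

In this section, we first describe the aggregated noise. We then bound $\mathcal G_T$ from above and below.

### A. Assumptions

**Assumption 1.** Each $F_k$ is $\mu$-strongly convex, with $\mu>0$.

**Assumption 2.** Each $F_k$ is $L$-smooth, with $L>\mu$.

**Assumption 3.** Given the past, the errors $\mathbf n_k$ are independent across devices, have zero mean, and satisfy $\mathbb E\|\mathbf n_k\|^2\le\sigma_k^2:=\sigma_0^2/(D_k\gamma_k^s)$, with $\sigma_0>0$.

**Assumption 4.** For every $\mathbf w$, $\sum_k\|\nabla F_k(\mathbf w)-\nabla F(\mathbf w)\|^2\le\zeta^2$. IID data correspond to $\zeta=0$.

These are the hypotheses of [3]. Assumption 3 combines its Proposition 1 with the independence and zero-mean conditions used in its Appendix C.

### B. Aggregated Gradient Noise Analysis

Let $\bar\pi$ and $\Sigma$ be the mean and covariance of $\pi(S_t)$. Let $\bar F=\sum_k\bar\pi_kF_k$, with minimum $\bar F^*$. Define

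$$
V_s=\sum_k\mathbb E[\pi_k(S_t)^2]\sigma_k^2,\qquad
V_h=\zeta^2\max_{\|u\|\le1,\ u\perp\rho}u^{\mathsf T}\Sigma u,\qquad
b=\frac{\zeta}{\sqrt{2\mu}}\min_{c\in\mathbb R}\|\bar\pi-c\rho\|.
$$

These measure the sensing noise, the noise from dropping heterogeneous devices, and the aggregation bias. We have $b=0$ if $\zeta=0$ or $\bar\pi=\rho$. This is the unbiased case presumed in (1).

**Proposition 1.** *Under Assumptions 1–4, the following hold.*

*(i) If $E_L=1$, then $\mathbf w_{t+1}=\mathbf w_t-\eta_t(\nabla\bar F(\mathbf w_t)+\varepsilon_t)$. Given the past, $\varepsilon_t$ has zero mean and second moment at most $V_s+V_h$.*

*(ii) For every $\mathbf w$, $\big|\sqrt{F(\mathbf w)-F^*}-\sqrt{\bar F(\mathbf w)-\bar F^*}\big|\le b$.*

*(iii) For matched weights, with $P_0=\prod_k(1-q_k)$,*

$$
V_s=\mathbb E\Big[\frac{\sigma_0^2}{\sum_{k\in S_t}D_k\gamma_k^s}\Big]=\frac{\sigma_0^2}{1-P_0}\int_0^\infty\Big[\prod_k\big(1-q_k+q_ke^{-sD_k\gamma_k^s}\big)-P_0\Big]ds.\tag{2}
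$$

*Proof.* See Appendix A.

### C. Exact Convergence Bound

For a $\mu$-strongly convex, $L$-smooth function $f$ and $0<a<1$, define

$$
\Phi_a(x)=\min_z\Big\{f(z)+\frac{\mu a^2}{2(1-a^2)}\|x-z\|^2\Big\}-f^*,\qquad h(a)=\frac{\mu a^2}{2(1-r^2a^2)}.
$$

Set $\Phi_1=f-f^*$ and $h(1)=L/2$. The function $\Phi_a$ is a Moreau envelope, which Davis and Drusvyatskiy [20] used as a potential for stochastic methods. We let $a$ increase to $1$ during training, in the spirit of the moving comparison point of Zamani and Glineur [18]. The key step is part (iii) below, which loses no constant.

**Lemma 1.** *Let $0<a\le1$, $0<\eta\le1/L$ and $\nu=1-\mu\eta$.*

*(i) $\Phi_a(x)\le a^2(f(x)-f^*)$.*

*(ii) If $\mathbb E\xi=0$, then $\mathbb E\Phi_a(x+\xi)\le\Phi_a(x)+h(a)\mathbb E\|\xi\|^2$.*

*(iii) $\Phi_a(x-\eta\nabla f(x))\le\Phi_{\nu a}(x)$.*

*(iv) Suppose that $\eta\le1/(2L)$, and that a vector $g$ and scalars $c,\delta$ satisfy*

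$$
\tfrac\mu2\|z-x\|^2\le f(z)-c-\langle g,z-x\rangle\le\tfrac L2\|z-x\|^2+\delta\quad\text{for all }z.\tag{3}
$$

*Then $\Phi_a(x-\eta g)\le\Phi_{\nu a}(x)+\alpha\delta$, where $\alpha=\mu\eta\nu a^2/(1-\nu^2a^2)$.*

*Proof.* See Appendix B.

Condition (3) is a strongly convex form of the inexact oracle of [21]. We need it only for multiple local steps.

For a schedule $\eta_0,\dots,\eta_{T-1}$, put $a_t=\prod_{i=t}^{T-1}(1-\mu\eta_i)$, so that $a_T=1$, and define

$$
\mathcal N=\sum_{t=0}^{T-1}\eta_t^2h(a_{t+1})=\frac1{2\mu}\sum_{t=0}^{T-1}\frac{(a_{t+1}-a_t)^2}{1-r^2a_{t+1}^2},\qquad
\mathcal N_0=\frac1{2\mu}\sum_{t=0}^{T-1}(a_{t+1}-a_t)^2.\tag{4}
$$

**Theorem 1.** *Let Assumptions 1–4 hold, with $E_L=1$ and $0<\eta_t\le1/L$. If $b=0$, then*

$$
\mathcal G_T\le a_0^2\Delta+\mathcal N(V_s+V_h).\tag{5}
$$

*For arbitrary $b$,*

$$
\sqrt{\mathcal G_T}\le b+\sqrt{a_0^2(\sqrt\Delta+b)^2+\mathcal N(V_s+V_h)}.\tag{6}
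$$

*Conversely, $\mathcal G_T\ge(1-a_0)^2b^2$, and for matched weights*

$$
\mathcal G_T\ge a_0^2\Delta+\mathcal NV_s+\mathcal N_0V_h.\tag{7}
$$

*In particular, for IID data and matched weights the supremum is attained, and*

$$
\boxed{\ \mathcal G_T=a_0^2\Delta+\frac{V_s}{2\mu}\sum_{t=0}^{T-1}\frac{(a_{t+1}-a_t)^2}{1-(1-\mu/L)\,a_{t+1}^2}.\ }\tag{8}
$$

*Proof.* See Appendix C.

**Corollary 1.** *Let $\eta_t=\eta\le1/L$ and $\nu=1-\mu\eta$. Define*

$$
\Lambda=\frac{\kappa\ln\kappa}{\kappa-1}\le1+\ln\kappa,\qquad N(x)=\frac{\Lambda x}4+\frac{Lx^2}2 .
$$

*Then $a_0^2=\nu^{2T}$, and $\mathcal N$ increases with $T$ to a limit in $[\nu\Lambda\eta/4,\ N(\eta)]$. The floor of (8) is therefore asymptotic to $\Lambda\eta V_s/4$ as $\eta\to0$.*

*Proof.* We have $\mathcal N=\eta^2\sum_{j<T}h(\nu^j)$. The function $s\mapsto h(\nu^s)$ decreases from $L/2$, and its integral over $[0,\infty)$ is $\mu\Lambda/(4\ln(1/\nu))$. Since $\mu\eta\le\ln(1/\nu)\le\mu\eta/\nu$, comparison with this integral gives, for every integer $m\ge1$,

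$$
\frac{\nu\Lambda}{4m\eta}\le\sum_{j\ge0}h(\nu^{mj})\le\frac L2+\frac{\Lambda}{4m\eta}=\frac{N(m\eta)}{(m\eta)^2}.\tag{9}
$$

Take $m=1$. ∎

These results have the following consequences.

- **Errors from different rounds add.** The quantity $h(\nu^j)$ is the worst-case gap of noiseless gradient descent after $j$ steps from unit distance [16], [17]. By (8), every round's error can incur this worst case at once, and no interaction between rounds makes the total larger.
- **Both coefficients of (1) improve at every horizon.** Indeed $\nu^2\le A$ and $h(\nu^j)\le LA^j/2$. Hence $\mathcal N$ is at most a quarter of the noise coefficient in (1).
- **No better IID bound exists in the variables of (1).** Lowering every SNR to $\gamma^s_{\min}$ enlarges the class of instances and makes $\omega_k=D_k$ matched. Formula (8) then applies.
- **The approximation behind (1) can fail.** Take $K=2$, equal SNRs, $q_1=q_2=1/2$, $D_1=1$ and $\Delta=\zeta=0$. As $D_2\to\infty$, the right side of (1) tends to zero. However, (2) gives $V_s\ge\sigma_0^2/(3\gamma_1^s)$, so (8) stays bounded away from zero.

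### D. Multiple Local Steps

**Theorem 2.** *Let Assumptions 1–4 hold, with any $E_L\ge1$ and $\eta_t=\eta\le1/(2L)$. Put $B=\sum_k\sigma_k^2+E_L\zeta^2$, and let $\|\Sigma\|$ be the spectral norm. Then $\sqrt{\mathcal G_T}\le b+\sqrt{\mathcal R}$, where*

$$
\begin{aligned}
\mathcal R={}&(1-\mu\eta)^{2TE_L}(\sqrt\Delta+b)^2+N(\eta)\sum_k\bar\pi_k^2\sigma_k^2+\frac{2N(\eta E_L)}{E_L}\|\Sigma\|B\\
&+\frac{L\eta^2}{2}(E_L-1)\,B\,\big(\max_k\bar\pi_k\big)\ln\frac e{\mu\eta}.
\end{aligned}
$$

*Proof.* See Appendix D.

The last three terms come from sensing noise, outages and local drift. For identical devices without outages, the resulting floor agrees up to logarithms with the one known for averaged iterates [10]. Here it holds for the final model.

## IV. Proposed Solution

Because (8) is exact, optimizing it optimizes the worst-case performance itself. We first choose the learning rates and then the transmit powers.

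### A. Learning-Rate Schedule

Let $\phi=\arcsin r$ and $c_\kappa=(\phi/\sin\phi)^2$. As $\kappa$ grows from $1$ to $\infty$, $c_\kappa$ increases from $1$ to $\pi^2/4$. Given increments $u_0,\dots,u_{T-1}\in(0,1]$ with sum $U$, define

$$
\theta_t=\phi\,\frac{\kappa+\sum_{i<t}u_i}{\kappa+U},\qquad \eta_t=\frac1\mu\Big(1-\frac{\sin\theta_t}{\sin\theta_{t+1}}\Big).\tag{10}
$$

**Theorem 3.** *Let Assumptions 1–4 hold, with $E_L=1$, $b=0$ and $\Delta>0$. Schedule (10) with all $u_t=1$ satisfies $0<\eta_t\le1/L$ and*

$$
\mathcal G_T\le c_\kappa\Big[\frac{\kappa^2\Delta}{(T+\kappa)^2}+\frac{V_s+V_h}{2\mu(T+\kappa)}\Big].
$$

*For matched weights, every deterministic schedule with $0<\eta_t\le1/L$ satisfies*

$$
\mathcal G_T\ge\Big(\frac1\Delta+\frac{2\mu T}{c_\kappa V_s+V_h}\Big)^{-1}.
$$

*Hence, for IID data and matched weights,*

$$
\lim_{T\to\infty}T\inf_{\{\eta_t\}}\mathcal G_T=\frac{c_\kappa V_s}{2\mu}<\frac{\pi^2}{8}\cdot\frac{V_s}{\mu}.
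$$

*Proof.* See Appendix E.

For non-IID data with $b=0$ and matched weights, the leading terms of the two bounds differ by a factor of less than $\pi^2/4$.

### B. Per-Device Power Allocation

A deterministic schedule treats a round with one upload like a round with $K$ uploads. When $E_L=1$, the server can instead rescale the update after observing $S_t$.

**Corollary 2.** *Let Assumptions 1–4 hold, with $E_L=1$, $\zeta=0$ and $\omega_k=D_k\gamma_k^s$. Put $\Omega=\sum_k\omega_k$ and $\bar W=\sum_kq_kD_k\gamma_k^s$. Fix $E_G>\Omega/\bar W$ and set $U=E_G\bar W/\Omega-1$. Run (10) with*

$$
u_t=\min\Big\{\frac{\omega(S_t)}{\Omega},\ U-\sum_{i<t}u_i\Big\}
$$

*until the increments sum to $U$. The expected number of rounds, including empty ones, is at most $E_G$, and*

$$
\mathbb E[F(\mathbf w_T)-F^*]\le c_\kappa\Big[\frac{\sigma_0^2}{2\mu E_G\bar W}+\Big(\frac{\kappa\Omega}{E_G\bar W}\Big)^2\Delta\Big].\tag{11}
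$$

*Proof.* See Appendix E.

The leading term of (11) is minimized by maximizing each $q_kD_k\gamma_k^s$ separately. In the Rayleigh model of [3], $q_k=\exp(-\vartheta_k/p_k^c)$, where $p_k^c$ is the uplink power and $\vartheta_k$ is a link constant. The energy budget, which we impose in expectation, is

$$
p_k^sT^s+E_G\big(p_k^c\hat T_k^c+E_k^{train}\big)\le E_k .
$$

Here $\hat T_k^c$ is the upload time and $E_k^{train}$ is the computing energy per round. Fix $L_k^s$ and suppose that $\hat p_k=(E_k/E_G-E_k^{train})/\hat T_k^c$ is positive. With the budget exhausted, $q_kD_k\gamma_k^s$ is proportional to the log-concave function $(\hat p_k-p_k^c)e^{-\vartheta_k/p_k^c}$. When the transmit power limits are inactive, its maximizer is

$$
p_k^c=\tfrac12\Big(\sqrt{\vartheta_k^2+4\vartheta_k\hat p_k}-\vartheta_k\Big).
$$

## V. Numerical Comparison

In this section, we evaluate the formulas for $K\ge2$ devices with equal $D_k$, $\gamma_k^s$, $\omega_k$ and $\rho_k$, and with $q_k=q$. No training experiments are involved.

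Let $\beta=\mathbb E[1/|S_t|]$. The matrix $\Sigma$ is permutation invariant, annihilates the all-ones vector, and has trace $\beta-1/K$. Therefore

$$
b=0,\qquad V_s=\beta\sigma_1^2,\qquad V_h=\frac{\beta-1/K}{K-1}\zeta^2\le\frac{\zeta^2}K .
$$

Using $1/j\le2/(j+1)$ for $j\ge1$ gives

$$
\beta\le\frac{2\Pr\{\mathrm{Bin}(K+1,q)\ge2\}}{(K+1)q\,\Pr\{\mathrm{Bin}(K,q)\ge1\}}\le\frac2{(K+1)q}.
$$

The bracket in (1) equals $\sigma_1^2/q+\zeta^2/K$, so (5) improves every term. For $\zeta=0$ and $\eta\le1/(2L)$, the floor of (1) is at least $\kappa\eta\sigma_1^2/q$. By Corollary 1, it exceeds the true floor by a factor of at least $2(K+1)\kappa/(2+\ln\kappa)$.

**Table II: Error floors in units of $\sigma_1^2/\mu$, for $K=5$, $q=0.8$, $\zeta=0$ and $\eta=1/(2L)$**

| Bound | $\kappa=10$ | $\kappa=100$ | $\kappa=1000$ |
|---|---|---|---|
| Bound (1) of [3] | 1.25 | 1.25 | 1.25 |
| $\kappa\eta V_s/2$, from [8] and (2) | 0.067 | 0.067 | 0.067 |
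| $N(\eta)V_s$, from Corollary 1 | 0.012 | 0.0019 | 0.00027 |

## VI. Conclusion

We have determined the exact worst-case gap of ISAC-enabled FL for one local step, IID data and matched weights, together with the optimal asymptotic constant over deterministic schedules. For non-IID data, the coefficient of $V_h$ is determined within a logarithmic factor in the constant-rate floor, and within $\pi^2/4$ after the schedule is optimized. For multiple local steps we have proved an upper bound only. Our extremal instance has dimension $KT+2$, and the worst case in a fixed small dimension may be lower.

## Appendix A: Proof of Proposition 1

Let $\mathbf d_k=\nabla F_k-\nabla F$, so that $\sum_k\rho_k\mathbf d_k=0$.

(i) Since $\pi(S_t)$ and $\bar\pi$ both sum to one,

$$
\varepsilon_t=\sum_k\pi_k(S_t)\mathbf n_k+\sum_k(\pi_k(S_t)-\bar\pi_k)\mathbf d_k(\mathbf w_t).
$$

Given the past, the two sums have zero mean and are uncorrelated. The first has second moment at most $V_s$. For each model coordinate, the corresponding entries of $\mathbf d_1,\dots,\mathbf d_K$ form a vector $u\perp\rho$, which contributes $u^{\mathsf T}\Sigma u$ to the second moment of the second sum. The squared norms of these vectors add up to at most $\zeta^2$, which gives $V_h$.

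(ii) For every $c$ we have $\nabla\bar F-\nabla F=\sum_k(\bar\pi_k-c\rho_k)\mathbf d_k$. By Cauchy–Schwarz, $F-\bar F$ is $\sqrt{2\mu}\,b$-Lipschitz. Let $\bar{\mathbf w}$ minimize $\bar F$, and put $G=\bar F(\mathbf w)-\bar F^*$. Strong convexity gives

$$
F(\bar{\mathbf w})-F^*\le\frac{\|\nabla F(\bar{\mathbf w})\|^2}{2\mu}\le b^2,\qquad
F(\mathbf w)-F(\bar{\mathbf w})\le G+\sqrt{2\mu}\,b\|\mathbf w-\bar{\mathbf w}\|\le G+2b\sqrt G .
$$

Adding them yields $F(\mathbf w)-F^*\le(\sqrt G+b)^2$. Exchanging $F$ and $\bar F$ gives the other direction.

(iii) For matched weights, $\sum_k\pi_k(S)^2\sigma_k^2=\sigma_0^2/W$ with $W=\sum_{k\in S}D_k\gamma_k^s$. Write $1/W=\int_0^\infty e^{-sW}ds$ and average over the nonempty sets $S$. ∎

## Appendix B: Proof of Lemma 1

Assume $f^*=0$, and let $x^*$ be the minimizer. Parts (i) and (ii) are immediate for $a=1$. For $a<1$, put $\lambda=(1-a^2)/(\mu a^2)$, so that the penalty in $\Phi_a$ is $\|x-z\|^2/(2\lambda)$.

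(i) Take $z=x^*+a^2(x-x^*)$. Strong convexity gives

$$
f(z)\le a^2f(x)-\tfrac\mu2a^2(1-a^2)\|x-x^*\|^2 .
$$

The subtracted term equals the penalty.

(ii) Let $y$ attain the minimum in $\Phi_a(x)$. Test $\Phi_a(x+\xi)$ with $z=y+\theta\xi$, where $\theta=1/(1+L\lambda)$, and apply $L$-smoothness. The terms linear in $\xi$ have zero mean. The coefficient of $\mathbb E\|\xi\|^2$ is

$$
\frac{L\theta^2}2+\frac{(1-\theta)^2}{2\lambda}=\frac1{2(\lambda+1/L)}=h(a).
$$

(iii) and (iv) Let $x'=x-\eta g$, where $g=\nabla f(x)$ in (iii). Let $y$ attain the minimum in $\Phi_{\nu a}(x)$. Write $f=Q+H$ with

$$
Q(z)=f(y)+\langle\nabla f(y),z-y\rangle+\tfrac\mu2\|z-y\|^2 .
$$

Then $H$ is convex and $\ell$-smooth, $H(y)=0$ and $\nabla H(y)=0$. Move the origin to the minimizer of $Q$, so that $Q(z)=Q_0+\frac\mu2\|z\|^2$ and $\nabla f(y)=\mu y$. The optimality condition for $y$ gives

$$
y=\nu^2a^2x,\qquad \Phi_{\nu a}(x)=Q_0+\tfrac\mu2\nu^2a^2\|x\|^2 .
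$$

Define

$$
d=g-\mu x,\qquad m=\frac{a^2}{1-\nu^2a^2},\qquad \psi=(1-\nu^2)m,\qquad s=\frac{\eta(1+\nu)}\nu .
$$

Then $0<\psi\le\min\{1,m\}$ and $\alpha=\mu\eta\nu m=\psi\nu/(1+\nu)\in(0,1)$. Moreover,

$$
\alpha s=\eta\psi,\qquad \alpha(x-y)=\mu\eta\nu a^2x,\qquad 1-\psi=(1-a^2)m/a^2 .
$$

We test $\Phi_a(x')$ with

$$
z=(1-\alpha)y+\alpha(x-sd)=\nu a^2x-\eta\psi d .
$$

Since $x'=\nu x-\eta d$, we have $x'-z=(1-a^2)(\nu x-\eta md/a^2)$. The penalty is therefore

$$
P=\tfrac\mu2a^2(1-a^2)\|\nu x-\eta md/a^2\|^2 .
$$

If $a=1$, then $z=x'$ and $P=0$. In all cases $\Phi_a(x')\le Q(z)+P+H(z)$. Expanding the squares,

$$
Q(z)+P=\Phi_{\nu a}(x)-\alpha\langle d,x-y\rangle+\frac{\mu\eta^2}2\big[\psi^2+m(1-\psi)\big]\|d\|^2 .
$$

The square bracket is at most $m$, and $\mu\eta^2m=\alpha\eta/\nu$. Convexity gives $H(z)\le\alpha H(x-sd)$. Consequently,

$$
\Phi_a(x')\le\Phi_{\nu a}(x)+\alpha\Big[H(x-sd)-\langle d,x-y\rangle+\frac\eta{2\nu}\|d\|^2\Big].\tag{12}
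$$

For (iii), $d=\nabla H(x)$ and $\ell\eta\le\nu$. Hence $\ell s\le2$, and smoothness gives $H(x-sd)\le H(x)$. Every convex $\ell$-smooth function satisfies [22, Theorem 2.1.5]

$$
H(y)\ge H(x)+\langle\nabla H(x),y-x\rangle+\frac1{2\ell}\|\nabla H(x)-\nabla H(y)\|^2 .
$$

Thus $H(x)\le\langle d,x-y\rangle-\|d\|^2/(2\ell)$. Since $\eta/\nu\le1/\ell$, the bracket in (12) is nonpositive.

For (iv), subtracting the expansion of $Q$ about $x$ from (3) gives, with $c'=c-Q(x)$ and for all $z$,

$$
0\le H(z)-c'-\langle d,z-x\rangle\le\tfrac\ell2\|z-x\|^2+\delta .
$$

The left inequality at $z=y$ shows that $c'\le\langle d,x-y\rangle$. Now $\ell\eta\le\nu/2$, so $\ell s\le1$. The right inequality at $z=x-sd$ then gives

$$
H(x-sd)\le\langle d,x-y\rangle-\tfrac s2\|d\|^2+\delta .
$$

Since $s\ge\eta/\nu$, the bracket in (12) is at most $\delta$. ∎

## Appendix C: Proof of Theorem 1

*Upper bounds.* Apply Lemma 1 to $f=\bar F$. Proposition 1(i), followed by parts (ii) and (iii) of the lemma, gives

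$$
\mathbb E\Phi_{a_{t+1}}(\mathbf w_{t+1})\le\mathbb E\Phi_{a_t}(\mathbf w_t)+\eta_t^2h(a_{t+1})\mathbb E\|\varepsilon_t\|^2 .
$$

Summing over $t$ and using part (i),

$$
\mathbb E[\bar F(\mathbf w_T)-\bar F^*]\le a_0^2\big(\bar F(\mathbf w_0)-\bar F^*\big)+\sum_{t<T}\eta_t^2h(a_{t+1})\mathbb E\|\varepsilon_t\|^2 .\tag{13}
$$

Apply Proposition 1(ii) at $\mathbf w_0$ and at $\mathbf w_T$. Minkowski's inequality then yields (6), and (5) is the case $b=0$.

*Construction for (7).* We extend the one-dimensional Huber-type examples of [15], [16]. The difficulty is that the size of the aggregated error depends on $S_t$, while the loss must be fixed in advance.

Scale the matched weights so that $\omega_k\sigma_k^2=\sigma_0^2$. Let $e_k$ be the standard basis of $\mathbb R^K$, and define

$$
\mathcal U=\Big\{\sum_{k\in S}\epsilon_k\pi_k(S)\sigma_ke_k:\ S\ne\emptyset,\ \epsilon_k\in\{-1,1\}\Big\}.
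$$

If $v,v'\in\mathcal U$ arise from $S,S'$, then

$$
\langle v,v'\rangle\le\frac{\sigma_0^2\,\omega(S\cap S')}{\omega(S)\,\omega(S')}\le\frac{\sigma_0^2}{\omega(S)}=\|v\|^2 .\tag{14}
$$

This inequality will make one loss extremal for all outage patterns. For $t<T$, define

$$
\tau_t=\frac{\mu r^2a_{t+1}^2}{1-r^2a_{t+1}^2},\qquad \mathcal C_t=\tau_t\eta_t\operatorname{conv}\mathcal U,\qquad H_t(z)=\max_{c\in\mathcal C_t}\Big\{\langle c,z\rangle-\frac{\|c\|^2}{2\ell}\Big\}.
$$

The function $H_t$ is convex. Its gradient is the projection of $\ell z$ onto $\mathcal C_t$, so it is $\ell$-smooth. Since $0\in\mathcal C_t$, it has minimum $0$ at $z=0$.

Write $\mathbf w=(x,z_0,\dots,z_{T-1},y)\in\mathbb R\times(\mathbb R^K)^T\times\mathbb R$. Let $u$ attain the maximum defining $V_h$, and set

$$
F_k(\mathbf w)=\frac\mu2\|\mathbf w\|^2+\sum_{t<T}H_t(z_t)+\zeta u_ky,\qquad \mathbf w_0=\big(\sqrt{2\Delta/\mu},0,\dots,0\big).
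$$

At step $t$, let $\mathbf n_k$ equal $\pm\sigma_ke_k$ in block $z_t$, with independent fair signs, and zero elsewhere. Assumptions 1–4 hold. Because $u\perp\rho$, the linear terms cancel in $F$, so $F^*=0$ and $F(\mathbf w_0)=\Delta$. The blocks evolve separately, and we compute their contributions to $\mathbb EF(\mathbf w_T)$.

*Coordinate $x$.* It is multiplied by $a_0$ in total and contributes $a_0^2\Delta$.

*Block $z_t$.* It stays at zero until step $t$, which moves it to a point $p=\eta_tv$ with $v\in\mathcal U$ and $\mathbb E\|v\|^2=V_s$. It then follows noiseless gradient descent on $f_t=\frac\mu2\|\cdot\|^2+H_t$. Abbreviate $a=a_{t+1}$ and $\tau=\tau_t$, so that

$$
\mu+\tau=\frac{\mu}{1-r^2a^2},\qquad \tau=r^2a^2(\mu+\tau).
$$

Suppose $\ell s\ge\tau$. By (14), $\langle\ell sp-\tau p,\,c-\tau p\rangle\le0$ for every $c\in\mathcal C_t$. Hence the projection of $\ell sp$ onto $\mathcal C_t$ is $\tau p$, and

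$$
\nabla f_t(sp)=(\mu s+\tau)p,\qquad f_t(sp)=\frac{\|p\|^2}{2\mu}\Big[(\mu s+\tau)^2-\frac{\tau^2}{r^2}\Big].
$$

So step $i$ keeps the block on the line through $p$ and multiplies $\mu s+\tau$ by $1-\mu\eta_i$. The condition $\ell s\ge\tau$ is equivalent to $\mu s+\tau\ge\tau/r^2=a^2(\mu+\tau)$. The block starts at $s=1$, and every partial product of the remaining factors is at least $a\ge a^2$. By induction, the condition holds up to and including the final iterate. There $\mu s+\tau=a(\mu+\tau)$, and the value of $f_t$ is

$$
\frac{\|p\|^2}{2\mu}(\mu+\tau)^2a^2(1-r^2a^2)=h(a)\|p\|^2 .
$$

Taking expectations and summing over $t$ gives $\mathcal NV_s$.

*Coordinate $y$.* Its final value is $y_T=-\zeta\sum_t\eta_ta_{t+1}\langle\pi(S_t),u\rangle$. The terms are independent, so

$$
\tfrac\mu2\mathbb Ey_T^2\ge\tfrac\mu2\operatorname{Var}(y_T)=\tfrac\mu2V_h\sum_t\eta_t^2a_{t+1}^2=\mathcal N_0V_h .
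$$

Adding the three contributions proves (7). Together with (5), this proves (8). Note that $t$ is the number of nonzero $z$-blocks of $\mathbf w_t$. The errors can thus be written as a fixed function of the current model and an IID sample.

*Bias.* Suppose $b>0$. Keep only the coordinate $y$, start at $0$, and use no gradient errors. Let $u$ be the normalized projection of $\bar\pi$ onto $\rho^\perp$, so that $\zeta\langle\bar\pi,u\rangle=\sqrt{2\mu}\,b$. Since $\sum_t\eta_ta_{t+1}=(1-a_0)/\mu$, the expected gap is at least $\frac\mu2(\mathbb Ey_T)^2=(1-a_0)^2b^2$. ∎

## Appendix D: Proof of Theorem 2

We use a virtual average and a drift estimate of the kind found in [10]. Fix a round, and let $\mathbf w_i^k$ be the model of device $k$ after $i$ local steps.

*Drift.* Let $\mathbf v_i$ be noiseless gradient descent on $F$ from $\mathbf w_t$, and let $R_i^2=\sum_k\mathbb E\|\mathbf w_i^k-\mathbf v_i\|^2$. The map $J_k=\mathrm{Id}-\eta\nabla F_k$ is nonexpansive, and

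$$
\mathbf w_{i+1}^k-\mathbf v_{i+1}=J_k(\mathbf w_i^k)-J_k(\mathbf v_i)-\eta\big(\nabla F_k-\nabla F\big)(\mathbf v_i)-\eta\mathbf n_k .
$$

With $\sigma^2=\sum_k\sigma_k^2$, Assumptions 3 and 4 give $R_{i+1}^2\le(R_i+\eta\zeta)^2+\eta^2\sigma^2$. Induction from $R_0=0$ gives $R_i\le\eta(i\zeta+\sqrt i\,\sigma)$. Hence

$$
R_i^2\le2\eta^2iB,\qquad 0\le i\le E_L.\tag{15}
$$

*Local steps.* Define

$$
x_i=\sum_k\bar\pi_k\mathbf w_i^k,\qquad g_i=\sum_k\bar\pi_k\nabla F_k(\mathbf w_i^k),\qquad \Xi_i=\sum_k\bar\pi_k\|\mathbf w_i^k-x_i\|^2 .
$$

Then $x_{i+1}=x_i-\eta g_i-\eta\sum_k\bar\pi_k\mathbf n_k$. Average the lower and upper quadratic bounds of $F_k$ at $\mathbf w_i^k$ with weights $\bar\pi_k$, and use

$$
\sum_k\bar\pi_k\|z-\mathbf w_i^k\|^2=\|z-x_i\|^2+\Xi_i .
$$

This shows that $g_i$ satisfies (3) for $f=\bar F$ at $x_i$, with $\delta=\ell\Xi_i/2$. Since $\Xi_i\le\sum_k\bar\pi_k\|\mathbf w_i^k-\mathbf v_i\|^2$, (15) gives, for $i<E_L$,

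$$
\mathbb E\delta\le\bar\delta:=L\eta^2(E_L-1)B\max_k\bar\pi_k .
$$

Let $\nu=1-\mu\eta$, and suppose that $j$ local steps remain in the whole run, including this one. Lemma 1(ii) and (iv) give

$$
\mathbb E\Phi_{\nu^{j-1}}(x_{i+1})\le\mathbb E\Phi_{\nu^j}(x_i)+\eta^2h(\nu^{j-1})\sum_k\bar\pi_k^2\sigma_k^2+\alpha_j\bar\delta,\tag{16}
$$

where $\alpha_j=\nu^{2j-1}/\sum_{n=0}^{2j-1}\nu^n$. By the arithmetic–geometric mean inequality, $\alpha_j\le\nu^{j-1}/(2j)$. Therefore

$$
\sum_j\alpha_j\le\frac12\Big(1+\sum_{j\ge1}\frac{\nu^j}j\Big)=\frac12\ln\frac e{\mu\eta}.
$$

*Aggregation.* We have

$$
\mathbf w_{t+1}-x_{E_L}=\sum_k(\pi_k(S_t)-\bar\pi_k)(\mathbf w_{E_L}^k-\mathbf v_{E_L}).
$$

Given the local runs, this has zero mean. By (15), its second moment is at most $2\eta^2E_L\|\Sigma\|B$. If $m$ rounds follow this one, Lemma 1(ii) gives

$$
\mathbb E\Phi_{\nu^{mE_L}}(\mathbf w_{t+1})\le\mathbb E\Phi_{\nu^{mE_L}}(x_{E_L})+2\eta^2E_L\|\Sigma\|B\,h(\nu^{mE_L}).\tag{17}
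$$

Sum (16) and (17) over the run, and bound the sums of $h$ by (9). Bound the initial potential by Lemma 1(i) and Proposition 1(ii). This yields $\mathbb E[\bar F(\mathbf w_T)-\bar F^*]\le\mathcal R$. Proposition 1(ii) and Minkowski's inequality complete the proof. ∎

## Appendix E: Proofs of Theorem 3 and Corollary 2

*Schedule (10).* Since $\sin\theta/\theta$ decreases on $(0,\pi/2)$,

$$
1>\frac{\sin\theta_t}{\sin\theta_{t+1}}\ge\frac{\theta_t}{\theta_{t+1}}\ge\frac\kappa{\kappa+1}.
$$

Thus $0<\eta_t\le1/L$. The product defining $a_t$ telescopes to $a_t=\sin\theta_t/r$. With $x=\kappa/(\kappa+U)$, this gives $a_0^2\le c_\kappa x^2$.

Let $\delta_t=\theta_{t+1}-\theta_t=\phi u_t/(\kappa+U)$. Because $\phi\tan\phi\le\tan^2\phi=\kappa-1$, we have $\delta_t\tan\theta_{t+1}\le x$. Hence

$$
\frac{a_{t+1}-a_t}{\sqrt{1-r^2a_{t+1}^2}}=\frac{\sin\delta_t+(1-\cos\delta_t)\tan\theta_{t+1}}r\le\frac{\delta_t}r\Big(1+\frac x2\Big).
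$$

Suppose that $b=0$ and $\mathbb E\|\varepsilon_t\|^2\le v/u_t$ for all $t$. The sum in (13) is then at most

$$
\frac{c_\kappa v}{2\mu(\kappa+U)}(1-x)\Big(1+\frac x2\Big)^2 .
$$

Since $(1-x)(1+x/2)^2\le1$, we obtain

$$
\mathbb E[F(\mathbf w_T)-F^*]\le c_\kappa\Big[\frac{\kappa^2\Delta}{(\kappa+U)^2}+\frac v{2\mu(\kappa+U)}\Big].\tag{18}
$$

Taking $u_t=1$ and $v=V_s+V_h$ proves the upper bound of Theorem 3.

*Lower bound.* The function $(1-r^2a^2)^{-1/2}$ increases on $[0,1]$ and has integral $\sqrt{c_\kappa}$ there. For any schedule,

$$
\sum_{t<T}\frac{a_{t+1}-a_t}{\sqrt{1-r^2a_{t+1}^2}}\ge\int_{a_0}^1\frac{da}{\sqrt{1-r^2a^2}}\ge(1-a_0)\sqrt{c_\kappa}.
$$

Cauchy–Schwarz applied to (4) gives $\mathcal N\ge c_\kappa(1-a_0)^2/(2\mu T)$ and $\mathcal N_0\ge(1-a_0)^2/(2\mu T)$. By (7),

$$
\mathcal G_T\ge a_0^2\Delta+(1-a_0)^2\,\frac{c_\kappa V_s+V_h}{2\mu T}.
$$

Minimizing over $a_0$ proves the lower bound. When $V_h=0$, the two bounds give the stated limit.

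*Corollary 2.* Condition on the entire sequence of upload outcomes. Then $T$, $u_t$ and $\eta_t$ are fixed. Assumption 3 continues to hold, because the current and future outcomes are independent of the past and of the current errors. As $\zeta=0$, the aggregated error has zero conditional mean and second moment at most

$$
\frac{\sigma_0^2}{\omega(S_t)}\le\frac{\sigma_0^2}{\Omega u_t}.
$$

Thus (13) and (18) apply with $v=\sigma_0^2/\Omega$. Since $\kappa+U\ge E_G\bar W/\Omega$, inequality (11) follows.

Finally, the scores received in successive rounds, including empty rounds, are IID in $[0,\Omega]$ with mean $\bar W$. Training stops when their sum first reaches $U\Omega$, so the final sum is at most $(U+1)\Omega$. Wald's identity bounds the expected number of rounds by $(U+1)\Omega/\bar W=E_G$. ∎
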